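# Overfitting in the Deep Limit of Residual Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $H^1$ penalty on the weights makes the training problem for a residual network converge as the depth tends to infinity. We ask whether the same penalty prevents overfitting. For ReLU networks of fixed width $d\ge2$, we show that memorising $S$ noisy labels costs a penalty of exact order $\log^2S$. Consequently, in the deep layer limit, no choice of the regularisation weight denoises the labels at better than a logarithmic rate. Yet the sublevel sets of the penalty are small: their metric entropy is of exact order $\varepsilon^{-2d/(3d+1)}$, and their minimax squared error is of order $S^{-(3d+1)/(4d+1)}$. Penalising the exponential of the $H^1$ norm attains this rate without knowledge of the size of the target. Penalties of subexponential growth attain no polynomial rate.

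**Keywords:** residual networks, deep layer limits, regularisation, interpolation, metric entropy, minimax rates

## 1 Introduction

A residual network can be read as an Euler scheme for an ordinary differential equation [3, 7]. Thorpe and van Gennip [14] showed that this reading survives training. If the weights carry a discrete $H^1$ penalty in the depth variable, then the training objectives $\Gamma$-converge, and optimal parameters converge along subsequences to those of a continuum problem.

The penalty in [14] has two purposes. It provides compactness, and it is meant to stop a network with more parameters than data from overfitting. The data set in [14] is fixed, so only the first purpose is analysed there. We study the second by asking how much the penalty charges for fitting noise.

Earlier work approaches this question from two sides. The first is generalisation under a fixed bound on the weights. Marion [11] treats vector fields that are linear in parameters which are Lipschitz in depth. By covering the parameters he obtains metric entropy $O(\varepsilon^{-1})$ and a generalisation gap $O(S^{-1/4})$. Rademacher complexity gives gaps $O(S^{-1/2})$ uniformly in the depth [4, 9]. For the model of [14], covering the parameters would lead to a squared regression error $O(S^{-2/3})$. We find the exact entropy and the exact rate, and both are better by a power in every dimension. The entropy is also smaller than that of norm-bounded networks with one infinitely wide hidden layer, which is of order $\varepsilon^{-2d/(d+3)}$ [13], as soon as $d\ge2$.

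The second side is interpolation. Ruiz-Balet and Zuazua [12] steer $S$ points to their labels by $O(S)$ elementary ReLU motions and draw attention to the cost of doing so; see also [1]. Hernández and Zuazua [8] use interpolants to bound the regularised objective of narrow perceptrons, and [5] treats vanishing regularisation for fixed data. We use the same kinds of motion as [12], but only two of ours are large. This gives a cost of order $\log^2S$, which is optimal.

Together, these results show that the regulariser behaves very differently as a constraint and as a penalty. We are not aware of an earlier result of this kind for deep layer limits.

The model is recalled in the rest of this section. Section 2 contains the results, Section 3 the tools, and Section 4 the proofs. Section 5 records what remains open.

### 1.1 The Network and Its Deep Layer Limit

Let $\Omega=[0,1]^d$, and let $\sigma(z)=z_+$ act componentwise. A network with $n$ layers and parameters $\theta=(K,b,W,c)$ computes
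$$X_0(x)=x,\qquad X_{i+1}=X_i+\tfrac1n\sigma(K_iX_i+b_i),\qquad F_\theta(x)=WX_n(x)+c,$$
where $K_i\in\mathbb R^{d\times d}$, $b_i\in\mathbb R^d$, $W\in\mathbb R^{1\times d}$ and $c\in\mathbb R$. For $n=\infty$, the weights $K,b$ are $H^1$ functions on $[0,1]$, the state solves $\dot X=\sigma(KX+b)$, and $F_\theta=WX(1)+c$.

### 1.2 Regularisation

Fix positive $\alpha_1,\dots,\alpha_4,\tau_1,\tau_2$. With Euclidean norms throughout, the regulariser of [14] is
$$R_n(\theta)=\alpha_1\Big(n\sum_{i=1}^{n-1}|K_i-K_{i-1}|^2+\tau_1|K_0|^2\Big)+\alpha_2\Big(n\sum_{i=1}^{n-1}|b_i-b_{i-1}|^2+\tau_2|b_0|^2\Big)+\alpha_3|W|^2+\alpha_4c^2.$$
For $n=\infty$, the scaled sums become $\|\dot K\|_{L^2}^2$ and $\|\dot b\|_{L^2}^2$. We write
$$\mathcal F_n(B)=\{F_\theta|_\Omega:\ R_n(\theta)\le B^2\}.$$

Given data $(x_s,y_s)_{s=1}^S$, let $\langle f,g\rangle_S=S^{-1}\sum_sf(x_s)g(x_s)$, with norm $\|\cdot\|_S$. We use the same notation for vectors indexed by $s$. Training means minimising
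$$\mathcal E_n(\theta)=\|F_\theta-y\|_S^2+\lambda\,\Phi(R_n(\theta)),\qquad\lambda>0.$$
We assume that $\Phi:[0,\infty)\to[0,\infty)$ is continuous, and differentiable on $(0,\infty)$ with $\Phi'\ge1$. Minimisers exist by the direct method.

Up to a factor $S$, the objective of [14] with quadratic loss and an affine output layer is the case $\Phi(R)=R$, $\lambda=1/S$. Changing $\lambda$ rescales its four regularisation weights together.

## 2 Main Results

We consider the favourable situation in which the target is itself a deep limit.

**Assumptions 2.1.**

1. The inputs $x_s$ are independent and uniform on $\Omega$.
2. The labels are $y_s=F_*(x_s)+\xi_s$, where $F_*\in\mathcal F_\infty(B_*)$ for some $B_*>0$. The $\xi_s$ are standard Gaussians, independent of each other and of the inputs.
3. The depth $n=n(S)$ satisfies $8S\le n\le\infty$.

"With high probability" means with probability tending to one as $S\to\infty$. Constants never depend on $S$, $n$ or $\lambda$. We denote by $\hat F$ the function computed by a minimiser of $\mathcal E_n$.

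**Theorem 2.2.** *Let $d\ge2$ and let Assumptions 2.1 hold. There is a constant $C$ such that, with high probability:*

1. *some $\theta$ satisfies $F_\theta(x_s)=y_s$ for all $s$ and $R_n(\theta)\le C\log^2S$;*
2. *every $\theta$ with $\|F_\theta-y\|_S\le\frac12$ has $R_n(\theta)\ge C^{-1}\log^2S$.*

Thus the minimum of the objective in [14] is of order $\log^2S$, although the noise has total energy of order $S$. Retuning $\lambda$ helps very little.

**Theorem 2.3.** *Let $d\ge2$, let Assumptions 2.1 hold, and let $F_*\ne0$. There is a constant $C$ such that, with high probability, for all $\lambda>0$ and all minimisers,*
$$\|\hat F-F_*\|_S\ \ge\ \frac1{C\,\Phi(C\log^2S)}-S^{-1/3}.\tag{1}$$
*For $\Phi(R)=R$, moreover:*

1. *$\|\hat F-F_*\|_S\ge 1/(C\log^2S)$ for every $\lambda$;*
2. *$\|\hat F-F_*\|_S\ge\frac13$ if $\lambda\le1/(C\log^2S)$;*
3. *$\|\hat F-F_*\|_S\le C\sqrt\lambda$ if $\lambda\ge C/\log^2S$.*

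The bound holds for all $\lambda$ at once, so it covers data-dependent and oracle choices. If $\log\Phi(R)=o(\sqrt R)$, then (1) excludes every polynomial rate. Remark 4.2 gives a version for the test error.

To see what is lost, we determine the size of the classes $\mathcal F_n(B)$. Let $\mathcal N(\mathcal A,\varepsilon)$ be the number of balls of radius $\varepsilon$ needed to cover $\mathcal A$.

**Theorem 2.4.** *Let $d\ge1$, $B>0$ and $p=\frac{2d}{3d+1}$. There is a constant $C$ such that, in $L^2(\Omega)$,*
$$C^{-1}\varepsilon^{-p}\le\log\mathcal N(\mathcal F_n(B),\varepsilon)\le C\varepsilon^{-p}$$
*whenever $0<\varepsilon<1/C$ and $C\varepsilon^{-p}\le n\le\infty$.*

The networks in the lower bound have weights that are uniformly Lipschitz in depth. The exponent is therefore the same under a Lipschitz constraint.

Our last result shows that exponential growth of the penalty is sufficient for the optimal rate.

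**Theorem 2.5.** *Let $d\ge1$, let Assumptions 2.1 hold, and put $\varepsilon_S=S^{-\frac{3d+1}{8d+2}}$.*

1. *There is $A\ge1$, depending only on $d$ and the $\alpha_i,\tau_j$, with the following property. Take $\Phi(R)=e^{A\sqrt R}$ and $\lambda=\varepsilon_S^2$. With high probability, all minimisers satisfy $\|\hat F-F_*\|_S\le C\varepsilon_S$. For each $\Lambda\ge C$, they satisfy $\|\hat F-F_*\|_{L^2}\le\Lambda\varepsilon_S$ with probability at least $1-C/\Lambda-o(1)$. These bounds are uniform over $F_*\in\mathcal F_\infty(B_*)$.*
2. *Fix either of these two norms. For large $S$ and any estimator, there is $F_*\in\mathcal F_\infty(B_*)$ for which the error is at least $\varepsilon_S/C$ with probability at least $\frac12$.*

## 3 Background Material

### 3.1 Notation

The constant $C$ may change from line to line. The symbol $C_B$ denotes a changing constant bounded by $C_0e^{C_0B}$, where $C_0$ depends only on $d$ and the $\alpha_i,\tau_j$. We write $u_i=(K_i,b_i)$ and $f(u,X)=\sigma(KX+b)$ for $u=(K,b)$.

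For an integer $m\ge1$, we put $\delta=1/m$ and $N=m^d$. The *cells* are the $N$ cubes of side $\delta$ that partition $\Omega$. Given a measure $\nu$ on $\Omega$, we let $P$ be the orthogonal projection of $L^2(\nu)$ onto the functions that are constant on each cell.

### 3.2 Discrete-to-Continuum Estimates

We use three facts about networks with $R_n(\theta)\le B^2$.

**(D1)** By Cauchy–Schwarz, $|u_i|+|W|+|c|\le CB$. By Grönwall's inequality, $X_i$ and $F_\theta$ are bounded by $C_B$ and are $C_B$-Lipschitz on $\Omega$, also for $n=\infty$. If two such networks have $\max_i|u_i-u_i'|\le\rho$, then $|X_i-X_i'|\le C_B\rho$. If $n\ge n_B:=C(1+B)$, then $|K_i|/n\le\frac12$, and hence $|X_i(x)-X_i(x')|\ge|x-x'|/C_B$.

**(D2)** Sampling continuum weights at the points $i/n$ gives $\theta^{(n)}$ with
$$R_n(\theta^{(n)})\le R_\infty(\theta),\qquad\|F_{\theta^{(n)}}-F_\theta\|_\infty\le C_B/n.$$
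The first bound is Cauchy–Schwarz. The second holds because the local error of the $i$th Euler step is at most $C_B\big(n^{-2}+n^{-1}\int_{i/n}^{(i+1)/n}|\dot u|\big)$.

**(D3)** If $R_n(\theta^{(n)})\le B^2$ for all large $n$, then a subsequence of $F_{\theta^{(n)}}$ converges pointwise to an element of $\mathcal F_\infty(B)$ [14, Sections 4.1 and 4.3]. By (D1), the convergence is uniform.

We also use the theorem of Birman and Solomyak [2]: for $0<\rho\le1$, the unit ball of $H^1([0,1])$ is covered by $e^{C/\rho}$ supremum-norm balls of radius $\rho$.

### 3.3 Gaussian Width

Let $g$ be the isonormal Gaussian process on a Hilbert space. The width of a set $\mathcal A$ is $w(\mathcal A)=\mathbb E\sup_{\varphi\in\mathcal A}g(\varphi)$, understood as a supremum over finite subsets. We write $w_\nu$ for the width in $L^2(\nu)$, also for vector-valued functions. The following facts are standard [10, 15].

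**(G1)** The width is translation invariant and subadditive under sums of sets, and $w(T\mathcal A)\le\|T\|w(\mathcal A)$ for linear $T$. An $N$-dimensional ball of radius $t$ has width at most $t\sqrt N$.

**(G2)** (Sudakov–Fernique) Of two centred Gaussian processes on the same index set, the one with larger increment variances has the larger expected supremum.

**(G3)** (Sudakov) $\varepsilon\sqrt{\log\mathcal N(\mathcal A,\varepsilon)}\le Cw(\mathcal A)$.

**(G4)** If $\mathcal A$ lies in the ball of radius $t$ about $0$, then $\mathbb P(\sup_{\mathcal A}g>w(\mathcal A)+ts)\le e^{-s^2/2}$. Consequently, if $\mathcal A_1,\dots,\mathcal A_M$ lie in a common ball of radius $t$, then $w(\bigcup_j\mathcal A_j)\le\max_jw(\mathcal A_j)+Ct\sqrt{\log M}$.

**Lemma 3.1.** *Let $\varphi_\theta,\chi_\theta$ be families in Hilbert spaces, and let $u_\theta\in\mathbb R^{d^2+d}$ satisfy $|u_\theta-u^0|\le\rho$. Suppose that*
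$$\|\varphi_\theta-\varphi_{\theta'}\|^2\le\|\chi_\theta-\chi_{\theta'}\|^2+a^2\rho|u_\theta-u_{\theta'}|$$
*for all $\theta,\theta'$. Then $w(\{\varphi_\theta\})\le w(\{\chi_\theta\})+Ca\rho$.*

*Proof.* Apply (G2) with the process $g(\chi_\theta)+a\sqrt\rho\sum_j\mathsf B_j((u_\theta-u^0)_j)$, where the $\mathsf B_j$ are independent two-sided Brownian motions, independent of $g$. Each has expected supremum at most $C\sqrt\rho$ on $[-\rho,\rho]$. ∎

We will often combine the lemma with $|u_\theta-u_{\theta'}|^2\le2\rho|u_\theta-u_{\theta'}|$.

## 4 Proofs

Sections 4.1 and 4.2 prove Theorems 2.2 and 2.3. Sections 4.3 and 4.4 prove the two halves of Theorem 2.4, and Section 4.5 proves Theorem 2.5.

### 4.1 The Cost of Memorisation

The construction contracts one direction of the state, writes the labels into it at a very small scale, and then expands it again. Writing is nearly free. Contraction and expansion by a power of $S$ need only weights of size $\log S$.

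**Proposition 4.1.** *Let $d\ge2$. There is a constant $C$ with the following property. Suppose that $L\ge\max\{S,C\}$, that $x_1,\dots,x_S\in\Omega$ have mutual distances at least $1/L$, and that $|y_s|\le\log L$. If $\max\{8S,C\log L\}\le n\le\infty$, then some $\theta$ satisfies $F_\theta(x_s)=y_s$ for all $s$ and $R_n(\theta)\le C\log^2L$.*

*Proof.* By (D3), we may assume that $n<\infty$. A *pulse* of length $q\ge2$ with parameter $u=(K,b)$ consists of $q$ consecutive layers with parameters $p_iu$, where
$$p_i=\frac{2n}q\sin^2\frac{\pi i}q,\qquad i=0,\dots,q-1.$$
We have $\sum_ip_i/n=1$, and the formula vanishes at $i=0$ and $i=q$. Pulses can therefore be concatenated, and each contributes at most $C(n/q)^3|u|^2$ to $R_n$.

We use three long pulses of length $\lfloor n/4\rfloor$, for which $p_i\le16$, and $S$ short pulses of length $\lfloor n/(4S)\rfloor$. All unspecified layers and rows are zero. We write $X^1,\dots,X^d$ for the coordinates of the state and set
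$$D=X^2-X^1-1,\qquad\epsilon=L^{-11},\qquad k=2\log(1/\epsilon),\qquad Y=2+\log L.$$
We may assume that $n\ge16k$.

*Step 1: separation.* Write $x=(x^1,x')$. We claim that for some $\omega\in[0,1]^{d-1}$, the numbers $t_s=x_s^1+\omega\cdot x_s'$ are separated by $\Delta=1/(8dL^3)$.

Choose $\omega$ uniformly at random, and let $v$ be the difference of two inputs. If $|v'|_1\le1/(4L)$, then $|v^1+\omega\cdot v'|\ge1/(2L)$. Otherwise some coordinate of $v'$ has modulus at least $1/(4dL)$, and $|v^1+\omega\cdot v'|\le\Delta$ has probability at most $L^{-2}$. A union bound proves the claim.

A long pulse whose first row is $\omega\cdot X'$ moves $X^1$ to $t_s\in[0,d]$. Relabel the inputs so that $t_1<\dots<t_S$, and put $t_0=-1$.

*Step 2: contraction.* Now $-d-1\le D\le0$. Apply a long pulse whose second row is $-kD$. Its layers multiply $D$ by $1-kp_i/n\in[0,1]$. Afterwards $|D|\le(d+1)\epsilon^2$.

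*Step 3: writing.* Let $z\in y+[-1,1]^S$. There are unique coefficients $a_j$ such that
$$\varphi(t)=\sum_{j=1}^Sa_j(t-t_{j-1})_+\quad\text{satisfies}\quad\varphi(t_s)=z_s+Y\ge1\ \text{ for all }s.$$
They depend continuously on $z$. They are differences of slopes, so $|a_j|\le CL^4$.

In the $j$th short pulse, take the first row to be $\epsilon(-a_j)_+(X^1-t_{j-1})$ and the second to be $\epsilon(a_j)_+(X^1-t_{j-1})$. Each layer then adds $(p_i/n)\epsilon a_j(X^1-t_{j-1})_+$ to $D$. Since $\epsilon\sum_j|a_j|\le C\epsilon L^5$, the coordinate $X^1$ moves by at most $C\epsilon L^5$ during this step. At its end, on the input $x_s$,
$$D=\epsilon\varphi(t_s)+O(\epsilon^2L^{10})=\epsilon\big(z_s+Y+O(1/L)\big)>0.$$

*Step 4: expansion.* For a long pulse, $\prod_i(1+kp_i/n)\ge e^{k/2}=1/\epsilon$. Choose $k'\in[0,k]$ with $\prod_i(1+k'p_i/n)=1/\epsilon$. A long pulse with second row $k'D$ then multiplies positive values of $D$ by $1/\epsilon$.

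Take the output $F=D-Y$, and let $T(z)=(F(x_s))_s$. The map $T$ is continuous and $|T(z)-z|_\infty\le C/L\le1$. Brouwer's theorem, applied to $z\mapsto y+z-T(z)$ on $y+[-1,1]^S$, gives $z$ with $T(z)=y$.

The long pulses and the output layer cost at most $C\log^2L$. The short pulses together cost at most $CS^4\epsilon^2L^8\le C$. ∎

Under Assumptions 2.1, with high probability,
$$0.9\le\|\xi\|_S\le1.1,\qquad|\langle\xi,F_*\rangle_S|\le S^{-2/5},\qquad\|F_*\|_S\ge\tfrac12\|F_*\|_{L^2},\tag{2}$$
and, for all Lipschitz functions $\varphi$,
$$|\langle\xi,\varphi\rangle_S|\le S^{-1/5}\|\varphi\|_S+CS^{-1/(2d)}\operatorname{Lip}\varphi.\tag{3}$$
Here (2) follows from Chebyshev's inequality. For (3), take $m=\lfloor S^{1/(2d)}\rfloor$ and let $\nu$ be the empirical measure. Then $\mathbb E\|P\xi\|_S^2\le S^{-1/2}$, so $\|P\xi\|_S\le S^{-1/5}$ with high probability. Also $\|(I-P)\varphi\|_S\le C\delta\operatorname{Lip}\varphi$.

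*Proof of Theorem 2.2.* With high probability, $\max_s|y_s|\le\log S$ and the inputs are $S^{-2}$-separated. Proposition 4.1 with $L=S^2$ gives the first assertion.

Suppose that $\|F_\theta-y\|_S\le\frac12$, and let $\varphi=F_\theta-F_*$. By (2),
$$\|\varphi\|_S\le2,\qquad\langle\xi,\varphi\rangle_S\ge\|\xi\|_S\big(\|\xi\|_S-\tfrac12\big)\ge\tfrac13.$$
Then (3) forces $\operatorname{Lip}F_\theta\ge S^{1/(2d)}/C$ for large $S$. By (D1), $\operatorname{Lip}F_\theta\le Ce^{C\sqrt{R_n(\theta)}}$, and the second assertion follows. ∎

### 4.2 The Failure of Subexponential Penalties

Let $\hat R$ be the value of $R_n$ at a minimiser, and put $e=\|\hat F-F_*\|_S$. Compare the minimiser with the network that (D2) associates with $F_*$, or with the network of $F_*$ itself if $n=\infty$. On the event (2), this gives
$$e^2+\lambda\Phi(\hat R)\le2\langle\xi,\hat F-F_*\rangle_S+\lambda\Phi(B_*^2)+C/S.\tag{4}$$

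*Proof of Theorem 2.3.* We work on the events (2), (3) and that of Theorem 2.2, whose constant we call $C_1$. None of these events involves $\lambda$.

*Small $\lambda$.* Suppose that $\lambda\Phi(C_1\log^2S)\le\frac14$. Comparison with the interpolant gives $\|\hat F-y\|_S\le\frac12$, so $e\ge0.4$. This proves (1) in this case, and also assertion 2.

*Large $\lambda$.* Let $\bar\lambda=\min\{\lambda,1\}$. We claim that
$$\bar\lambda\ge S^{-1/3}\quad\Longrightarrow\quad e\ge\bar\lambda/C.\tag{5}$$
We may suppose that $e\le\min\{\bar\lambda,\frac14\|F_*\|_{L^2}\}$. Then (4) gives $\Phi(\hat R)\le\Phi(B_*^2)+C$, so $\hat R\le B_*^2+C$ and the states of the minimiser are bounded. Since $\|\hat F\|_S\ge\frac14\|F_*\|_{L^2}$, its output layer satisfies $\alpha_3|W|^2+\alpha_4c^2\ge1/C$.

Replace $(W,c)$ by $(tW,tc)$ and differentiate the objective at $t=1$. This yields
$$\lambda\Phi'(\hat R)\big(\alpha_3|W|^2+\alpha_4c^2\big)=\langle y-\hat F,\hat F\rangle_S=\langle F_*-\hat F,\hat F\rangle_S+\langle\xi,\hat F-F_*\rangle_S+\langle\xi,F_*\rangle_S.$$
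The left side is at least $\lambda/C$ and the right side is at most $Ce+S^{-2/5}$. This proves (5) for large $S$.

If $\lambda\Phi(C_1\log^2S)>\frac14$, then $\bar\lambda\ge1/(4\Phi(C_1\log^2S))$. Either (5) applies, or the right side of (1) is negative. Thus (1) holds in all cases, and assertion 1 follows from it.

*The upper bound.* Let $\Phi(R)=R$. Since $2\langle\xi,\varphi\rangle_S-\|\varphi\|_S^2\le\|\xi\|_S^2$, inequality (4) gives $\hat R\le B_*^2+2/\lambda$. If $\lambda\ge C/\log^2S$ with $C$ large, then (D1) gives $\operatorname{Lip}(\hat F-F_*)\le CS^{1/(4d)}$. Inserting (3) into (4), we obtain $e^2\le C(\lambda+S^{-1/(4d)})\le C\lambda$. ∎

**Remark 4.2.** For inputs drawn from a lattice, the lower bound extends to the test error. Let $\Phi(R)=R$, and draw the inputs independently from the uniform measure $\mu$ on a regular grid of $\lceil S^{1/d}\rceil^d$ points in $\Omega$. Then, with high probability and for all $\lambda$,
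$$\|\hat F-F_*\|_{L^2(\mu)}\ge C^{-1}(\log S)^{-5/2}.$$

To see this, replace the labels at each grid point by their mean $\bar y$. This changes the objective by a constant, and Proposition 4.1 applies to $\bar y$. With high probability, at least $S/4$ points are drawn exactly once, so $\|\bar y-F_*\|_S^2\ge\frac15$. For $\lambda\le1/(C\log^2S)$ we have $\|\hat F-\bar y\|_S\le\frac14$, and hence $e\ge\frac16$. For larger $\lambda$, the proof of (5) is unchanged. Finally, with high probability no point is drawn more than $\log S$ times, so $\|\varphi\|_S^2\le C\log S\,\|\varphi\|_{L^2(\mu)}^2$ for all $\varphi$.

### 4.3 The Upper Bound on the Entropy

Call a probability measure $\nu$ on $\Omega$ *balanced* if $\nu(Q)\le2\delta^d$ for every cell $Q$. We will apply the next estimate to Lebesgue measure and to the empirical measure.

**Proposition 4.3.** *Let $\nu$ be balanced and let $n_B\le n\le\infty$. For every $G\in L^2(\nu)$ and $t>0$,*
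$$w_\nu\big(\{F\in\mathcal F_n(B):\|F-G\|_{L^2(\nu)}\le t\}\big)\le C_B\big(t\sqrt N+N^{-1}\sqrt\delta\big).$$

The factor $\sqrt\delta$ appears because a ReLU is nonlinear on only a fraction $O(\delta)$ of the cells. The following lemma makes this precise.

**Lemma 4.4.** *Let $\nu$ be balanced, $n_B\le n<\infty$ and $R_n(\theta)\le B^2$. For $k\ne0$, $\beta\in\mathbb R$ and $s\ge0$, the cells that meet $\{x:|k\cdot X_i(x)+\beta|\le s\}$ have total $\nu$-measure at most $C_B(\delta+s/|k|)$.*

*Proof.* The map $X_i$ sends these cells into a slab of width $C_B(\delta+s/|k|)$ inside a ball of radius $C_B$. Its inverse is $C_B$-Lipschitz, which bounds their Lebesgue measure. Their $\nu$-measure is at most twice as large. ∎

*Proof of Proposition 4.3.* By (D2), every finite subset of $\mathcal F_\infty(B)$ is a uniform limit of subsets of $\mathcal F_n(B)$. We may therefore assume that $n<\infty$.

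Put $\rho=1/N\le\delta$. Apply the Birman–Solomyak theorem to the piecewise linear interpolants of the weights. This covers $\{R_n\le B^2\}$ by at most $\exp(C_BN)$ *tubes*
$$\mathcal T=\{\theta:R_n(\theta)\le B^2,\ \max_i|u_i-u_i^0|\le\rho,\ |W-W^0|\le\rho\},\qquad R_n(\theta^0)\le B^2.$$
The range of $P$ has dimension at most $N$. By (G1) and (G4), it suffices to show for each tube that
$$w_\nu\big(\{(I-P)F_\theta:\theta\in\mathcal T\}\big)\le C_B\rho\sqrt\delta.\tag{6}$$
All families below are indexed by $\theta\in\mathcal T$. Let $X_i^0$ be the states of $\theta^0$ and let $v_i=X_i-X_i^0$, so that $|v_i|\le C_B\rho$.

*Step 1: a bound for every measure.* For any finite measure $\mu$ on $\Omega$,
$$w_\mu(\{v_i\})\le C_B\rho\sqrt{\mu(\Omega)}.\tag{7}$$
This is a localised form of the layer-by-layer argument of [4]. We have
$$|f(u_i,X_i)-f(u_i',X_i')|\le CB|X_i-X_i'|+C_B|u_i-u_i'|.$$
Lemma 3.1 and (G1) give
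$$w_\mu(\{v_{i+1}\})\le(1+CB/n)\,w_\mu(\{v_i\})+C_B\rho\sqrt{\mu(\Omega)}/n,$$
and iteration proves (7).

*Step 2: linearisation.* Let $M_i(x)=\operatorname{diag}\big(\mathbf 1_{K_i^0X_i^0(x)+b_i^0>0}\big)K_i^0$, and define
$$h_i(u)=f(u,X_i^0)-f(u_i^0,X_i^0),\qquad r_i(u,v)=f(u,X_i^0+v)-f(u,X_i^0)-M_iv.$$
Then $v_{i+1}=(I+M_i/n)v_i+\big(h_i(u_i)+r_i(u_i,v_i)\big)/n$. Hence
$$v_n=\frac1n\sum_{i=0}^{n-1}J_i\big(h_i(u_i)+r_i(u_i,v_i)\big),\qquad J_i=(I+M_{n-1}/n)\cdots(I+M_{i+1}/n).\tag{8}$$
The matrices $J_i(x)$ are bounded by $C_B$ and do not depend on $\theta\in\mathcal T$.

*Step 3: the remainder.* Fix $i$ and one coordinate $r$ of $r_i$. Let $(k,\beta)$ and $(k^0,\beta^0)$ be the corresponding rows of $u$ and $u_i^0$. Put $z^0=k^0\cdot X_i^0+\beta^0$ and $\kappa=|k^0|+\rho$.

Both arguments of $\sigma$ in $r$ are within $C_B\rho$ of $z^0$. With this same constant, let $E=\{|z^0|\le C_B\rho\}$. Outside $E$, we have $r=\mathbf 1_{z^0>0}(k-k^0)\cdot v$. On $E$, the function $r$ is $2\kappa$-Lipschitz in $v$, and
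$$|r(u,v)-r(u',v)|\le C_B\min\{|u-u'|,\kappa\rho\}.$$
In both cases,
$$|r(u,v)-r(u',v')|^2\le C_B(\rho^2+\kappa\mathbf 1_E)\big(|v-v'|^2+\rho|u-u'|\big).$$

The measure $\mu=(\rho^2+\kappa\mathbf 1_E)\nu$ has mass at most $C_B\delta$. This is immediate if $|k^0|\le\rho$, and follows from Lemma 4.4 otherwise. Lemma 3.1 and (7), applied with this $\mu$ and summed over the coordinates, give
$$w_\nu(\{r_i(u_i,v_i)\})\le C_B\rho\sqrt\delta.\tag{9}$$

*Step 4: the main term.* Let $\mathsf O(\varphi)=\sum_Q\nu(Q)\operatorname{osc}_Q\varphi$, where the sum is over cells. Then
$$\|(I-P)\varphi\|_{L^2(\nu)}^2\le2\|\varphi\|_\infty\mathsf O(\varphi),\qquad\mathsf O(\varphi\chi)\le\|\varphi\|_\infty\mathsf O(\chi)+\|\chi\|_\infty\mathsf O(\varphi).$$
Lemma 4.4 with $s=0$ gives $\mathsf O(M_j)\le C_B\delta$. Telescoping the product in (8) gives $\mathsf O(J_i)\le C_B\delta$.

Let $s=|u-u'|$. A coordinate of $h_i(u)-h_i(u')$ has the form $\varphi=z_+-z'_+$, where $z=k\cdot X_i^0+\beta$. Both the supremum norm and the Lipschitz constant of $z-z'$ are at most $C_Bs$.

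On a cell that misses $\{|z|\le C_Bs\}$, the functions $z$ and $z'$ have the same constant sign, so $\operatorname{osc}\varphi\le C_Bs\delta$. On every other cell,
$$\operatorname{osc}\varphi\le C_B\min\{s,(|k|+s)\delta\}.$$
If $|k|\le s$, this is again at most $C_Bs\delta$. If $|k|>s$, these other cells have total measure at most $C_B(\delta+s/|k|)$. In either case $\mathsf O(\varphi)\le C_Bs\delta$. It follows that
$$\big\|(I-P)J_i\big(h_i(u)-h_i(u')\big)\big\|_{L^2(\nu)}^2\le C_B\delta|u-u'|^2.$$
By Lemma 3.1, the family $(I-P)J_ih_i(u_i)$ has width at most $C_B\rho\sqrt\delta$. By (8) and (9), so does the family $(I-P)v_n$.

*Step 5: the output layer.* Write
$$F_\theta=Wv_n+(W-W^0)X_n^0+W^0X_n^0+c.$$
After $I-P$ is applied, the last two terms do not depend on $\theta$. The second has width at most $C_B\rho\delta$, because $X_n^0$ is Lipschitz. The first has width at most $CB\sum_j\mathbb E\sup_\theta|g((I-P)v_n^j)|$, where $v_n^j$ is the $j$th coordinate. Each of these families contains zero, so each expectation is at most twice the corresponding width. This proves (6). ∎

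*Proof of the upper bound in Theorem 2.4.* Take $\nu$ to be Lebesgue measure and $m=\lceil t^{-2/(3d+1)}\rceil$, so that $N^{-1}\sqrt\delta\le t\sqrt N$. By Proposition 4.3 and (G3), the part of $\mathcal F_n(B)$ in any ball of radius $t$ is covered by $\exp(C(1+t^{-p}))$ balls of radius $t/2$. Start with one ball containing the class, and sum the logarithms over dyadic radii down to $\varepsilon$. ∎

### 4.4 The Lower Bound on the Entropy

We let one neuron visit about $m^d$ hyperplanes in turn. The tour has length of order $m^{d-1}$, so scaling the weights by $m^{1-d}$ keeps them Lipschitz in depth. At each stop, the neuron records one bit by either oscillating or standing still. Near-orthogonality of ridge functions separates the resulting networks, as it does for shallow networks in [13].

**Proposition 4.5.** *For every $B>0$ there is a constant $C$ such that, for $m\ge1$ and $Cm^d\le n\le\infty$, the class $\mathcal F_n(B)$ contains at least $e^{m^d/16}$ functions with mutual $L^2$ distances at least $C^{-1}m^{-(3d+1)/2}$.*

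*Proof.* By (D3), we may assume that $n<\infty$. We will choose a small $\kappa\in(0,1)$. Until it is fixed, all constants are independent of $\kappa$.

*Step 1: the networks.* Put $M=m^{d-1}$, $r=\kappa/M$ and $\eta=\delta/16$. A *site* is a pair $v=(\omega,j)$ with
$$\omega=(\omega',1),\qquad\omega'\in\{0,\delta,\dots,1-\delta\}^{d-1},\qquad j\in\{0,\dots,dm\}.$$
There are $V=M(dm+1)$ sites. Let $\zeta_v(x)=\omega\cdot x-j\delta$. Order the sites so that consecutive points $(\omega',j\delta)$ are at distance $\delta$. If $d=1$, take $j$ in decreasing order.

Assume that $n\ge6V$. Let $q=\lfloor n/(2V)\rfloor\ge3$ and $s_i=\sin(2\pi i/q)$ for $0\le i<q$. These numbers have mean $0$ and mean square $\frac12$.

Let $a\in\{0,1\}^N$ be indexed by the pairs $(\omega,j\bmod m)$, and write $a_v$ for the bit at site $v$. Only the last row of $(K,b)$ will be nonzero. The *visit* to $v$ consists of $q$ layers with last rows
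$$r\,(\omega,\ -j\delta-a_v\eta s_i),\qquad i=0,\dots,q-1.$$
Between visits, $q$ layers interpolate linearly between consecutive points $r(\omega,-j\delta)$. After the last visit, the row stays at the last such point.

Consecutive rows differ by at most $Cr\delta/q\le C\kappa/n$. Let $Z^a(x)$ be the last coordinate of the final state, and take the output $\kappa Z^a$. Then $R_n\le C\kappa^2\le B^2$ for small $\kappa$.

*Step 2: dependence on the bits.* Put $\gamma=rq/n$, which is comparable to $r/N$. During the visit to $v$, the variable $z=\omega\cdot X-j\delta$ is updated by
$$z\mapsto z+\tfrac rn(z-a_v\eta s_i)_+.$$
Let $\Psi_{a_v}$ be the composition of these $q$ maps, and define
$$\psi(z)=\frac1q\sum_i(z-\eta s_i)_+-z_+.$$
The function $\psi$ is $1$-Lipschitz and supported in $[-\eta,\eta]$, with $0\le\psi\le\eta$ and $\int\psi=\eta^2/4$. Uniformly on $\mathbb R$,
$$\Psi_1-\Psi_0=\gamma\psi+O(\gamma^2\delta).\tag{10}$$
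Indeed, both maps are the identity for $z\le-\eta$. For $|z|\le\eta$, the variable moves by $O(\gamma\delta)$ during the visit, so freezing it produces an error $O(\gamma^2\delta)$. For $z\ge\eta$, every layer is active, and the difference equals
$$-\frac{r\eta}n\sum_is_i\big((1+r/n)^{q-1-i}-1\big)=O(\gamma^2\delta).$$

Let $z_v^a(x)$ be the value of $z$ at the start of the visit to $v$. States never decrease, so $z_v^a\ge\zeta_v$. Moreover,
$$\zeta_v\le\eta\quad\Longrightarrow\quad z_v^a-\zeta_v\le C\kappa\delta.\tag{11}$$
For $d\ge2$, this holds because the total displacement is at most $Cr\le C\kappa\delta$. For $d=1$, all earlier kinks lie at or to the right of $j\delta$, so Grönwall's inequality bounds the displacement by $re^r(\zeta_v)_+$.

For small $\kappa$, it follows that $\psi(z_v^a)$ vanishes unless $|\zeta_v|\le2\eta$. At a given $x$, this last condition holds for at most one site in each direction $\omega$, hence for at most $M$ sites. It also follows that
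$$\|\psi(z_v^0)-\psi(\zeta_v)\|_{L^2}\le C\kappa\delta^{3/2}.\tag{12}$$

Each layer of the network with $a=0$ multiplies differences of the last coordinate by a factor in $[1,1+r/n]$. Telescoping gives
$$Z^a-Z^0=\sum_va_vt_v\,(\Psi_1-\Psi_0)(z_v^a),\qquad t_v=t_v(a,x)\in[1,e^r].$$
A formula of the same form, restricted to earlier sites, holds for $z_v^a-z_v^0$. With (10), it gives $|z_v^a-z_v^0|\le CM\gamma\delta$.

Now insert (10), replace $t_v$ by $1$, and replace $z_v^a$ by $z_v^0$. The total error is at most $C\gamma\delta(V\gamma+rM+\gamma M^2)\le C\kappa\gamma\delta$. Thus, uniformly in $a$ and $x$,
$$Z^a-Z^0=\gamma\big(La+Ea+O(\kappa\delta)\big),\tag{13}$$
where
$$La=\sum_va_v\psi(\zeta_v),\qquad Ea=\sum_va_v\big(\psi(z_v^0)-\psi(\zeta_v)\big).$$

*Step 3: the ridge functions.* We claim that
$$\|La\|_{L^2}\ge C^{-1}\delta^{3/2}|a|\qquad\text{for all }a\in\mathbb R^N.\tag{14}$$
On $\Omega$ we have $La=\sum_\omega U_\omega(\omega\cdot x)$, where $U_\omega(z)=\sum_{j\in\mathbb Z}a_{\omega,j\bmod m}\,\psi(z-j\delta)$ is $1$-periodic. Its Fourier coefficients are
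$$\hat U_\omega(l)=\hat\psi(l)\sum_{j=0}^{m-1}a_{\omega,j}e^{-2\pi\mathrm ilj/m}.$$
For $m\le l<2m$, we have $|2\pi lz|\le\pi/4$ on the support of $\psi$. Hence $|\hat\psi(l)|\ge\eta^2/8$.

For each such $l$, the functions $x'\mapsto e^{2\pi\mathrm il\omega'\cdot x'}$ are orthogonal on $[0,m/l]^{d-1}\subset[0,1]^{d-1}$, where $x'$ now denotes the first $d-1$ coordinates. Apply Bessel's inequality in the last coordinate, then this orthogonality, then Parseval's identity on $\mathbb Z/m\mathbb Z$. The result is
$$\|La\|_{L^2}^2\ge2^{1-d}\sum_\omega\sum_{l=m}^{2m-1}|\hat U_\omega(l)|^2\ge2^{1-d}(\eta^2/8)^2\,m\,|a|^2,$$
which proves (14).

*Step 4: the packing.* By the Varshamov–Gilbert bound, there are at least $e^{N/8}$ bit strings with mutual Hamming distances at least $N/4$. By (14), their images under $L$ are $4t$-separated, where
$$t=C^{-1}\delta^{3/2}\sqrt N\ge\delta/C.$$

By (12), the set $\{Ea:a\in\{0,1\}^N\}$ has width at most $C\kappa N\delta^{3/2}$. By (G3), it is covered by at most $e^{C\kappa^2N}$ balls of radius $t$. Fix $\kappa$ so small that this number is at most $e^{N/16}$ and the term $O(\kappa\delta)$ in (13) is at most $t/2$.

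At least $e^{N/16}$ of our strings have $Ea$ in the same ball. By (13), their outputs are separated by $\kappa\gamma t$, which is comparable to $m^{-(3d+1)/2}$. ∎

The lower bound in Theorem 2.4 follows by taking the largest $m$ for which the separation in Proposition 4.5 exceeds $2\varepsilon$.

### 4.5 The Optimal Rate

We use the usual peeling argument for penalised least squares [6] and the entropy method of Yang and Barron [16].

*Proof of Theorem 2.5.* Take $m=\lceil S^{1/(4d+1)}\rceil$. Then
$$\sqrt{N/S}\le C\varepsilon_S,\qquad N^{-1}\sqrt{\delta/S}\le\varepsilon_S^2,\qquad S\varepsilon_S^2=\varepsilon_S^{-p}.$$
By Chernoff's bound, the empirical measure is balanced except with probability at most $Ne^{-S/(3N)}$.

*The empirical error.* Condition on a balanced design. The process $\varphi\mapsto\sqrt S\langle\xi,\varphi\rangle_S$ is isonormal. Fix $B$ with $n\ge n_B$, and fix $t\ge\varepsilon_S$. Proposition 4.3 and (G4) give, except with probability $e^{-N/2}$,
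$$\sup\{\langle\xi,F-F_*\rangle_S:F\in\mathcal F_n(B),\ \|F-F_*\|_S\le t\}\le C_B\,t\,\varepsilon_S.\tag{15}$$
Take a union bound over the integers $B\le1+\log S$ and the radii $t=2^j\varepsilon_S$. By (D1), only $O(\log S)$ radii are needed. Thus all these inequalities hold with high probability.

For any $A\ge1$, inequality (4) gives $\varepsilon_S^2e^{A\sqrt{\hat R}}\le C$, so $\sqrt{\hat R}\le\log S$ for large $S$. We may therefore use (15) to obtain
$$2\langle\xi,\hat F-F_*\rangle_S\le C_0\exp\big(C_0\sqrt{\hat R}\big)\,\varepsilon_S\big(\|\hat F-F_*\|_S+\varepsilon_S\big),$$
where $C_0$ depends only on $d$ and the $\alpha_i,\tau_j$. With (4) and Young's inequality, this gives
$$\tfrac12\|\hat F-F_*\|_S^2+\varepsilon_S^2\exp\big(A\sqrt{\hat R}\big)\le C\varepsilon_S^2\exp\big(2C_0\sqrt{\hat R}\big)+\varepsilon_S^2e^{AB_*}+C/S.$$
Choose $A=2C_0+1$. Then $\hat R\le C$ and $\|\hat F-F_*\|_S\le C\varepsilon_S$.

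*The $L^2$ error.* Fix a constant $B$ such that $\hat R\le B^2$ on the event just considered. Let $Z(t)$ be the supremum of $\big|\|\varphi\|_S^2-\|\varphi\|_{L^2}^2\big|$ over $\varphi=0$ and all $\varphi\in\mathcal F_n(B)-F_*$ with $\|\varphi\|_{L^2}\le t$.

These functions are uniformly bounded. Symmetrisation, contraction and the comparison of Rademacher with Gaussian averages [10] therefore give $\mathbb EZ(t)\le C\,\mathbb E\sup_\varphi|\langle\xi,\varphi\rangle_S|$. The functions have empirical norm at most $(t^2+Z(t))^{1/2}$. By Proposition 4.3 and Jensen's inequality,
$$\mathbb EZ(t)\le C\varepsilon_S\big(t^2+\mathbb EZ(t)\big)^{1/2}+C\varepsilon_S^2,$$
where the last term also absorbs the unbalanced designs. Hence $\mathbb EZ(t)\le C\varepsilon_St$ for $t\ge\varepsilon_S$.

Suppose that $\|\hat F-F_*\|_S\le C\varepsilon_S$ but $\|\hat F-F_*\|_{L^2}>\Lambda\varepsilon_S$, with $\Lambda\ge2C$. Then $Z(t)\ge3t^2/16$ for some $t=2^j\Lambda\varepsilon_S$ with $j\ge1$. By Markov's inequality, these events have total probability at most $C/\Lambda$.

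*The lower bound.* Apply Theorem 2.4 at scale $\varepsilon$ and at a large constant multiple of $\varepsilon$. The pigeonhole principle gives a set $\mathcal H\subset\mathcal F_\infty(B_*)$ that is $\varepsilon$-separated in $L^2$, has diameter at most $C\varepsilon$, and satisfies
$$C^{-1}\varepsilon^{-p}\le\log|\mathcal H|\le C\varepsilon^{-p}.$$
The corresponding laws of the data have mutual Kullback–Leibler divergences at most $CS\varepsilon^2$. Take $\varepsilon$ to be a small constant multiple of $\varepsilon_S$. By Fano's inequality, every rule for identifying $F_*\in\mathcal H$ has average error probability at least $\frac34$ for large $S$. Rounding an estimator to the nearest element of $\mathcal H$ proves the claim in $L^2$.

For the empirical norm, it remains to check that $\mathcal H$ is $\varepsilon/2$-separated in $\|\cdot\|_S$ with high probability. The differences $\varphi$ of distinct elements of $\mathcal H$ are uniformly Lipschitz and have $L^2$ norm $O(\varepsilon)$. Thus $\|\varphi\|_\infty\to0$ uniformly as $S\to\infty$. Chernoff's bound gives
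$$\mathbb P\big(\|\varphi\|_S\le\varepsilon/2\big)\le\exp\Big(-\frac{S\varepsilon^2}{8\|\varphi\|_\infty^2}\Big).$$
There are at most $\exp(CS\varepsilon^2)$ such differences, so a union bound completes the proof. ∎

## 5 Discussion and Conclusions

The $H^1$ regulariser provides compactness in the deep layer limit, and each of its sublevel sets can be learned with squared error $o(S^{-3/4})$ in every fixed dimension. However, the capacity of these sets grows exponentially with their radius. A quadratic penalty must therefore be given a weight of order at least $1/\log^2S$ to exclude memorisation, and such a weight biases the fit. An exponential penalty removes this conflict and attains the optimal rate.

Several questions remain open. For continuously distributed inputs, Theorem 2.3 concerns the error at the sample points. We do not know whether the overfitted minimisers can nevertheless be accurate in $L^2(\Omega)$, although Remark 4.2 rules out polynomial test error rates on a lattice. We have not identified the leading constant in the cost of memorisation. For the best choice of $\lambda$ with $\Phi(R)=R$, our bounds place the error between $\log^{-2}S$ and $\log^{-1}S$. Finally, both constructions use the homogeneity and the kink of the ReLU, so smooth activation functions may behave differently.

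## References

[1] A. Álvarez-López, A. Hadj Slimane and E. Zuazua. Interplay between depth and width for interpolation in neural ODEs. *Neural Networks*, 180:106640, 2024.

[2] M. Š. Birman and M. Z. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik*, 2:295–317, 1967.

[3] W. E. A proposal on machine learning via dynamical systems. *Communications in Mathematics and Statistics*, 5:1–11, 2017.

[4] W. E, C. Ma and L. Wu. The Barron space and the flow-induced function spaces for neural network models. *Constructive Approximation*, 55:369–406, 2022.

[5] C. Esteve, B. Geshkovski, D. Pighin and E. Zuazua. Large-time asymptotics in deep learning. arXiv:2008.02491.

[6] S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

[7] E. Haber and L. Ruthotto. Stable architectures for deep neural networks. *Inverse Problems*, 34:014004, 2017.

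[8] M. Hernández and E. Zuazua. The cost of simultaneous controllability and regularized learning in deep ReLU networks. arXiv:2409.06555.

[9] J. Huang, M. Sun and C. Wu. On compatible generalization bounds of deep residual networks from a dynamical system perspective. arXiv:2602.20921.

[10] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[11] P. Marion. Generalization bounds for neural ordinary differential equations and deep residual networks. *Advances in Neural Information Processing Systems*, 36, 2023.

[12] D. Ruiz-Balet and E. Zuazua. Neural ODE control for classification, approximation, and transport. *SIAM Review*, 65:735–773, 2023.

[13] J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics*, 24:481–537, 2024.

[14] M. Thorpe and Y. van Gennip. Deep limits of residual neural networks. *Research in the Mathematical Sciences*, 10:6, 2023.

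[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27:1564–1599, 1999.
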